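# A Sharp Dominance Threshold for Out-of-Distribution Generalization on Aligned Graphs without Environment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning without environment labels often rests on a dominance assumption: the invariant subgraph $G_c$ is tied to the label more tightly than the spurious subgraph $G_s$. CIGA (Chen et al., 2022) derives a worst-case out-of-distribution (OOD) guarantee from such an assumption. We determine how much dominance is needed.

We study CIGA's PIIF causal model with a uniform binary label on aligned graphs, where $G_c$ occupies a fixed unknown set of at most $s$ edges. The learner knows the pooled training distribution exactly and has unlimited computation. Suppose that $H(Y|G_c)\le e^{-as}$ and $H(Y|G_s)\ge e^{-bs}$, where $a>b>0$. As $s\to\infty$, the minimax OOD error tends to $1/2$ if $a-b<\chi(a)$ and to $0$ if $a-b>\chi(a)$. Here $\chi(a)=ae^{-a}$ for $a\le1$ and $\chi(a)=1/e$ for $a\ge 1$. When only the ratio of the two entropies is constrained, the threshold is $1/e$ nats per edge, and we obtain the exact error exponent.

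The hard instances meet all hypotheses of CIGA's main theorem, so no learner can deliver its conclusion. Every learner can be forced to nearly chance level even when $G_c$ almost determines the label and $G_s$ is almost independent of it during training.

## 1 Introduction

Invariant learning seeks predictors that survive a change of environment [4, 5]. On graphs, the aim is to predict from an invariant subgraph $G_c$ and ignore the spurious remainder $G_s$. Environment labels are rarely available for graphs, so some other assumption has to distinguish the two parts.

Chen et al. [1] assume that the invariant features are better clustered given the label. Their Theorem 3.1 states that the CIGA objectives then yield a predictor with optimal worst-case risk. Later work treats this invariance-dominated case as solved and turns to the opposite ordering [2].

The standard test case is the two-piece graph [2], with one invariant piece and one spurious piece. There, dominance settles the matter, because the learner can keep the stronger piece. A graph with many edges, however, may admit many decompositions that satisfy dominance, and one predictor has to work for all of them. This raises the question we study:

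> *By how much must the invariant subgraph dominate before OOD generalization becomes possible?*

We answer it for uniform binary labels in the Partially Informative Invariant Features (PIIF) model, when $G_c$ has a fixed unknown position and at most $s$ edges. First, we build instances that satisfy the hypotheses of [1] and defeat every learner (Sec. 2.3). We then show that any two admissible invariant subgraphs share an informative part, and turn this into a prediction rule (Secs. 3.1 and 3.2). As $s\to\infty$, the two bounds meet. They give the phase boundary (Theorem 3.3) and the minimax error exponent (Theorem 3.4).

In particular, the ratio $H(Y|G_s)/H(Y|G_c)$ that guarantees vanishing error is $\exp(s/e+o(s))$. Our positive results use the exact training distribution and exhaustive search. They show that the lower bounds are tight, and are not proposed as practical algorithms.

**Related Work.** The closest results are two impossibility theorems. Lin et al. [3] give two causal models with the same pooled distribution and different invariant features. Chen et al. [2] do so for two-piece graphs, and propose *variation sufficiency* and *variation consistency* to exclude their examples. These examples exchange the two features, so strict dominance fails in at least one of the models. Our instances satisfy strict dominance in every competing model, together with both conditions of [2]. Those conditions alone are therefore not sufficient. The algorithm of [2] also relies on an assistant model, about which we make no claim.

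Rosenfeld et al. [6] show that particular objectives fail, and Zhou et al. [7] give a conditional computational barrier. Both assume environment labels. Qiu et al. [8] avoid dominance by assuming $Y\perp G_s\mid G_c$, which excludes PIIF.

Our tools come from robust testing. Letting corrupted coordinates imitate the opposite hypothesis is a standard device [9, 10]. For $m$ identical sensors of which $n$ are corrupted, Ren et al. [11] show that the optimal exponent over time is $(m-2n)^+$ times the Chernoff information. Intersections of possible honest sets govern that result, as they govern general adversary structures [12]. In our problem the coordinates are arbitrary, each is observed once, and the corrupted set is limited by its information about the label. We also use an erasure comparison in the spirit of information combining [13], and the tilting argument of [14]. We are not aware of earlier work that determines the required amount of dominance.

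## 2 OOD Generalization on Graphs through the Lens of Minimax Risk

### 2.1 Problem Setup

An *aligned graph* has $m$ edge slots, which can be recognized from fixed node tags. Slot $i$ carries an attribute $X_i$ from a finite alphabet $\Sigma$. An example is a star whose $i$-th leaf is tagged $i$ and whose $i$-th edge has attribute $X_i$. We identify $G$ with $X\in\Sigma^m$. Every function of $X$ is a permutation invariant function of the tagged graph. Entropies are in bits and $\log$ is the natural logarithm.

**Assumption 2.1 (Aligned PIIF Model).** The label $Y$ is uniform on $\{0,1\}$. There is a set $A\subseteq[m]$ with $G_c=X_A$ and $G_s=X_{A^c}$, and there are fixed laws $P_0^A,P_1^A$ on $\Sigma^A$. An environment is any pair $Q=(Q_0,Q_1)$ of laws on $\Sigma^{A^c}$. In that environment, $X$ has law $P_y^A\otimes Q_y$ given $Y=y$.

This is the PIIF model of [1] with its noise terms included. Draw $C=X_A$, then $Y$ from its posterior given $C$, then $S=X_{A^c}$ from $Q_Y$. The generation maps are invertible. Slots within $G_c$, or within $G_s$, may be arbitrarily dependent.

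The pooled training law $P$ is a mixture of environments, so its class-conditional laws $P_0,P_1$ have the same product form. An *instance* is a pair $(P,A)$. A *learner* $\mathcal L$ maps $P$ to a possibly randomized classifier. The minimax risk of a class $\mathcal C$ of instances is

$$
\mathfrak R(\mathcal C)=\inf_{\mathcal L}\ \sup_{(P,A)\in\mathcal C}\ \sup_Q\ \Pr\nolimits_Q\big[\mathcal L(P)(X)\ne Y\big]\le \tfrac12 .
$$

A learner that knows $P$ can simulate samples from it, so our lower bounds apply at every sample size.

For $B\subseteq[m]$, let $P_y^B$ be the marginal of $P_y$ on $B$, and put

$$
u(B)=H_P(Y\mid X_B),\qquad \omega(B)=\sum_{x}\min\{P_0^B(x),P_1^B(x)\}.
$$

An oracle that knows $A$ has optimal worst-case error $\omega(A)/2$. The Bayes rule on $X_A$ attains this value, and nothing does better when $Q_0=Q_1$. An *invariant GNN* in the sense of [1, Def. 2.5] must attain the oracle error.

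### 2.2 Dominance Assumptions

Assumption 2.4 of [1] reads $H(C|Y)\le H(S|Y)$. It can always be met by adding independent noise to $S$. The consequence drawn from it in [1, Lemma E.7] is $H(Y|G_c)\le H(Y|G_s)$. We strengthen this second inequality by a margin, and our hard instances satisfy the first as well.

**Definition 2.2 (Dominance Classes).** Let $a>b>0$ and $\gamma>0$. With $m$ and $\Sigma$ unrestricted, define

$$
\begin{aligned}
\mathcal D_s(a,b)&=\{(P,A): |A|\le s,\ \ u(A)\le e^{-as},\ \ u(A^c)\ge e^{-bs}\},\\
\mathcal M_s(\gamma)&=\{(P,A): |A|\le s,\ \ u(A^c)>0,\ \ u(A)\le e^{-\gamma s}u(A^c)\}.
\end{aligned}
$$

**Definition 2.3 (Regular Instance).** An instance is *regular* if $|A|=s$, the law $P$ has full support, and $P$ is the equal mixture of two training environments with the following properties.

1. $H(C|Y)<H(S|Y)$ in each training environment and under $P$.
2. For every nonempty $B\subseteq A^c$ and every value $x_B$, the posterior of $Y$ given $X_B=x_B$ differs between the two environments.

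Regular instances satisfy the hypotheses of both parts of [1, Theorem 3.1], as well as variation sufficiency and consistency [2]. Every test graph lies in the training support. With environment labels they are easy, since property 2 reveals each spurious slot.

### 2.3 A Failure Case for Every Learner

A *$p$-erasure* of $y$ equals a blank symbol $*$ with probability $p$ and equals $y$ otherwise. Our construction uses many slots that are erasures of the label during training. At test time, the spurious ones display the wrong label about as often, in total, as the invariant ones display the right label.

**Proposition 2.4 (Erasure Graphs).** *Let $s\ge2$, $n=s-1$, $1\le k\le n$, $p\in(0,1)$, $q\in(0,1]$ and $\eta>0$. There is a family of regular instances with a common pooled law, on at most $3s$ slots with $|\Sigma|=3$, such that:*

*(i) Under $P$ and in each training environment, $H(Y|G_c)$ is within $\eta$ of $qp^n$, and $H(Y|G_s)$ is within $\eta$ of $qp^{n-k}$.*

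*(ii) Every classifier has worst-case error at least $\frac12\Pr[\mathrm{Bin}(n,p)\ge k]$ on some member of the family.*

**Can a large information gap rescue the learner?** In general it cannot.

**Corollary 2.5 (Dominance Does Not Induce Invariant GNNs).**

*(i) For each $\varepsilon\in(0,1/2)$ there is a family of regular instances with $s=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ such that, during training,*

$$
I(G_c;Y)\ge1-\varepsilon,\qquad I(G_s;Y)\le\varepsilon .
$$

*The oracle error is at most $\varepsilon$, but every learner has worst-case error at least $1/2-\varepsilon$ on some member.*

*(ii) For all $\gamma,T>0$, every learner has worst-case error more than $T$ times the oracle error on some regular instance in $\mathcal M_2(\gamma)$.*

Both statements are proved in Appendix A.

The CIGA objectives depend only on the pooled law. Hence [1, Theorem 3.1] does not hold as stated, and changing the objective cannot repair it. One difficulty in its proof is that two independent draws $G,\widetilde G$ from $P(G|Y)$ satisfy $I(g(G);g(\widetilde G)\mid Y)=0$ for every featurizer $g$. Corollary 2.5 does not depend on how this term is interpreted, and it does not bear on the experiments of [1].

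## 3 Dominance Threshold for OOD Generalization on Graphs

### 3.1 Overlap of Candidate Subgraphs

Fix $P$ and one of the classes in Definition 2.2. Call $A$ a *candidate* if $(P,A)$ belongs to that class. The learner can list the candidates.

Call $B$ a *split* if $X_B\perp X_{B^c}\mid Y$ under $P$. If $B$ and $B'$ are splits, then $X_{B\cap B'}$, $X_{B\setminus B'}$ and $X_{B^c}$ are mutually independent given $Y$. So the splits form a Boolean algebra. We call its atoms *blocks*. Blocks are mutually independent given $Y$, and each candidate is a union of at most $s$ blocks.

**Lemma 3.1 (Candidates Share an Informative Part).** *Any two candidates $A,A'$ satisfy $\omega(A\cap A')\le e^{-(a-b)s}$ in $\mathcal D_s(a,b)$, and $\omega(A\cap A')\le e^{-\gamma s}$ in $\mathcal M_s(\gamma)$.*

*Proof.* Put $M=A\cap A'$ and $B=A\setminus A'$. We may assume $\omega(M)>0$. Write $P_y^M=\omega(M)\nu+(1-\omega(M))\nu_y$, where $\nu=\min(P_0^M,P_1^M)/\omega(M)$ and each $\nu_y$ is a probability law.

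Generate $X_M$ by first tossing a coin, independent of $(Y,X_B)$, that selects $\nu$ with probability $\omega(M)$. On that event $X_M$ is independent of $(Y,X_B)$. Conditioning on the coin cannot increase entropy, so

$$
u(A)\ge\omega(M)\,u(B)\ge\omega(M)\,u(A'^c). \tag{1}
$$

The first claim follows. For the second, multiply (1) by the same inequality with $A$ and $A'$ exchanged. ∎

With $A=A'$, the first inequality of (1) gives $\omega(A)\le u(A)$. So the oracle error is at most $u(A)/2$.

### 3.2 Prediction by Certificates

The candidates cannot be told apart, so the learner does not choose among them. It lets any candidate certify a label, under conditions that rule out conflicting certificates.

**Lemma 3.2 (Certificates).** *Suppose that each candidate $A$ and label $y$ are assigned a set $T_y(A)\subseteq\Sigma^m$, membership in which depends only on $x_A$. Suppose that*

$$
P_y(T_y(A))\ge1-\varepsilon,\qquad T_0(A)\cap T_1(A')=\varnothing
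$$

*for all $y,A,A'$. Then one classifier has worst-case error at most $\varepsilon$ for every candidate.*

*Proof.* Predict $1$ exactly on $\bigcup_A T_1(A)$. If $A$ is the true invariant set, the prediction is correct whenever $X\in T_Y(A)$. This event has the same probability in every environment. ∎

### 3.3 Theoretical Analysis and Discussions

Define

$$
\chi(a)=\begin{cases}ae^{-a},&0\le a\le1,\\ 1/e,&a\ge1.\end{cases}
$$

**Theorem 3.3 (Phase Boundary).** *Under Assumption 2.1, fix $a>b>0$ and let $s\to\infty$.*

*(i) If $a-b<\chi(a)$, then $\mathfrak R(\mathcal D_s(a,b))\to1/2$. This remains true when the class is restricted to regular instances.*

*(ii) If $a-b>\chi(a)$, then $\mathfrak R(\mathcal D_s(a,b))\to0$.*

For $\theta\in[0,1]$, define

$$
\Lambda(\theta)=1+\sup_{z\ge1}\frac{z^\theta-1}{z},\qquad 
\Phi(\gamma)=\max_{0\le\theta\le1}\{\theta\gamma-\log\Lambda(\theta)\}.
$$

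For $0<\theta<1$ the supremum is attained at $z=(1-\theta)^{-1/\theta}$, which gives

$$
\Lambda(\theta)=1+\theta(1-\theta)^{(1-\theta)/\theta}.
$$

Taking $z=e$ and applying Jensen's inequality gives $\Lambda(\theta)\ge e^{\theta/e}$. Also $\Lambda(\theta)=1+\theta/e+o(\theta)$ as $\theta\to0$. Hence $\Phi(\gamma)>0$ if and only if $\gamma>1/e$.

**Theorem 3.4 (Exact Error Exponent).** *Under Assumption 2.1, for each fixed $\gamma>0$ and all large $s$,*

$$
e^{-s\Phi(\gamma)-O_\gamma(\log s)}\ \le\ \mathfrak R(\mathcal M_s(\gamma))\ \le\ e^{-s\Phi(\gamma)+O_\gamma(s^{3/4}\log s)}.
$$

*If $\gamma<1/e$, the minimax risk tends to $1/2$. Both lower bounds hold on regular instances.*

Theorem 3.3 is proved in Appendices B.2 and B.3, and Theorem 3.4 in Appendix B.4. The upper bounds do not depend on the alphabet or on the size of the spurious subgraph.

**Where the constant comes from.** An $e^{-w}$-erasure of the label contributes $w$ to $-\log H(Y|G_c)$, but it is blank with probability $e^{-w}$. Two candidates can support opposite labels while sharing all of their blank slots. The shared strength is then about $we^{-w}$ per slot, which peaks at $1/e$. The upper bounds show that no other distribution is asymptotically worse.

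**The role of the model restrictions.** The lower bounds pass to any larger model. The upper bounds use PIIF, a fixed position for $G_c$, and binary labels. If any one of these three is dropped, no entropy ratio suffices.

**Proposition 3.5 (Limits of the Model).** *In each case below, two generation processes with invertible generation maps have the same training law, and the stated error bound holds for every classifier on one of them.*

*(i) In the FIIF model of [1], where $S$ is generated from $C$ and the environment: $s=2$, $H(Y|G_c)=0$, $H(Y|G_s)=1$, and worst-case error at least $1/2$.*

*(ii) In PIIF, if the position of $G_c$ may depend on $G_s$: for any $\varepsilon\in(0,1)$, $s=1$, $H(Y|G_c)\le\varepsilon$, $H(Y|G_s)\ge1-\varepsilon$, and worst-case error at least $1/2$.*

*(iii) In aligned PIIF with three equally likely classes: $s=2$, $H(Y|G_c)=0<H(Y|G_s)$, and worst-case error at least $1/3$.*

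The examples are given in Appendix C. We do not claim that they are regular.

## 4 Conclusions

For aligned PIIF graphs with a uniform binary label, dominance guarantees vanishing OOD error only past a margin that grows linearly with the size of the invariant subgraph. We found this margin and the optimal error exponent under a ratio constraint. The limiting risk on the boundary $a-b=\chi(a)$ remains open, as does the question of reaching the threshold efficiently from finitely many samples.

## References

[1] Y. Chen, Y. Zhang, Y. Bian, H. Yang, K. Ma, B. Xie, T. Liu, B. Han, J. Cheng. Learning causally invariant representations for out-of-distribution generalization on graphs. NeurIPS, 2022. arXiv:2202.05441.

[2] Y. Chen, Y. Bian, K. Zhou, B. Xie, B. Han, J. Cheng. Does invariant graph learning via environment augmentation learn invariance? NeurIPS, 2023. arXiv:2310.19035.

[3] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? NeurIPS, 2022. arXiv:2203.05818.

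[4] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[5] K. Ahuja et al. Invariance principle meets information bottleneck for out-of-distribution generalization. NeurIPS, 2021. arXiv:2106.06607.

[6] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021. arXiv:2010.05761.

[7] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? ICML, 2026. arXiv:2606.12930.

[8] Y. Qiu, W. Liu, Y. Zou, J. Wang, R. Li. Causal subgraph identification with minimal assumptions: A unified principle for graph generalization. arXiv:2612.30253.

[9] P. J. Huber. A robust version of the probability ratio test. Annals of Mathematical Statistics, 1965.

[10] S. Marano, V. Matta, L. Tong. Distributed detection in the presence of Byzantine attacks. IEEE Transactions on Signal Processing, 2009.

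[11] X. Ren, J. Yan, Y. Mo. Binary hypothesis testing with Byzantine sensors: Fundamental trade-off between security and efficiency. arXiv:1707.09592.

[12] M. Hirt, U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. Journal of Cryptology, 2000.

[13] I. Land, S. Huettinger, P. A. Hoeher, J. B. Huber. Bounds on information combining. IEEE Transactions on Information Theory, 2005.

[14] C. E. Shannon, R. G. Gallager, E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. Information and Control, 1967.

## A Details of the Failure Case in Sec. 2.3

### A.1 Proof for Proposition 2.4

**Training law.** Let $\Sigma=\{0,1,*\}$ and $r=n-k$. Given $Y$, take the following independent slots:

- $n+r$ *crowd* slots, each a $p$-erasure of $Y$;
- two *twin* slots, each a $q$-erasure of $Y$;
- $s+1$ *noise* slots, each uniform on $\Sigma$.

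There are $3s+1-k\le3s$ slots. The set $A$ consists of any $n$ crowd slots and either twin. A collection of erasures reveals $Y$ unless all of them are blank. Hence $u(A)=qp^n$ and $u(A^c)=qp^r$.

**Test environment.** Let $\beta$ be the probability mass function of $\mathrm{Bin}(n,1-p)$, and put

$$
Z=\sum_{j\le r}\beta(j)=\Pr[\mathrm{Bin}(n,p)\ge k].
$$

Given $A$ and $Y=y$, generate the spurious slots independently of $X_A$ as follows. Draw $j\in\{0,\dots,r\}$ with probability $\beta(j)/Z$. Write $1-y$ on a uniformly random $j$-subset of the $r$ spurious crowd slots, and leave the others blank. Independently, make the spurious twin a $q$-erasure of $1-y$, and keep the noise slots uniform.

Now choose $A$ uniformly at random. Given $y$, the crowd, the twins and the noise are independent. The twins are an erasure of $0$ and an erasure of $1$ in random order, so their law does not depend on $y$.

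The crowd is exchangeable, so it is uniform given its counts $(n_0,n_1)$ of zeros and ones. Given $y$, these counts have probability

$$
\beta(n_0)\,\beta(n_1)\,\mathbf 1[n_{1-y}\le r]\,/\,Z .
$$

The two class-conditional laws of $X$ therefore agree on $\{n_0\le r,\ n_1\le r\}$. This set has mass $Z^2/Z=Z$ under each of them. So every classifier has average error at least $Z/2$, and it has at least that error for some $A$.

**Regularity.** In both the training and test laws, independently replace each slot by a uniform symbol with a small probability $\eta'>0$. Assumption 2.1 still holds, the pooled law is still common to all $A$, and it now has full support. Adding noise cannot reduce the Bayes error, so (ii) is preserved. Moreover,

$$
H(C|Y)\le s\log_23<(s+1)\log_23\le H(S|Y).
$$

For each $A$, choose a signed measure $d$ on $\Sigma^{A^c}$ with total mass zero whose marginals on nonempty sets of slots vanish nowhere. Such a $d$ exists, because we only need to avoid finitely many proper subspaces of the space of zero-mass measures. Define the two training environments by

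$$
Q_0^\pm=P_0^{A^c}\pm\tau d,\qquad Q_1^\pm=P_1^{A^c}.
$$

For small $\tau>0$ these are probability laws, their equal mixture gives $P$, and property 2 of Definition 2.3 holds. Property 1 and claim (i) follow by continuity, on taking $\eta'$ and then $\tau$ small enough. ∎

### A.2 Proof for Corollary 2.5

(i) Put $L=\log(2/\varepsilon)$, $r=\lceil3L\rceil$ and $n=\lceil2Lr/\varepsilon\rceil$. Apply Proposition 2.4 with $k=n-r$, $p=e^{-L/n}$, $q=1$ and $\eta=\varepsilon/2$.

Then $p^n=\varepsilon/2$ and $p^r\ge1-Lr/n\ge1-\varepsilon/2$. This gives the information bounds and the oracle bound. For $N\sim\mathrm{Bin}(n,1-p)$ we have $\mathbb E\,2^N\le e^{n(1-p)}\le e^L$. Hence $\Pr[N>r]\le e^L2^{-3L}\le\varepsilon/2$, which gives the error bound.

(ii) Take $n=k=1$, $p<e^{-2\gamma}$ and $q<\min(1,1/T)$. For small $\eta$, the instances lie in $\mathcal M_2(\gamma)$ and have oracle error at most $(qp+\eta)/2<p/(2T)$. Every learner has worst-case error at least $p/2$ on one of them. ∎

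## B Theory

In the upper bounds, the index $i$ ranges over blocks and every set is a union of blocks. Let $P_y^i$ be the law of block $i$ given $Y=y$, and let $\mathbb E_y$ denote expectation under $P_y$. Put

$$
\xi_i(x)=\log\frac{P_1^i(x)}{P_0^i(x)}\in[-\infty,\infty],
$$

with value $0$ when both probabilities vanish. Under $P_0$ the sum $\xi_B=\sum_{i\in B}\xi_i$ is almost surely well defined, and $\omega(B)=\mathbb E_0\min(1,e^{\xi_B})$.

Set $K=s^{1/4}$. For $\lambda\in[0,1]$, define the truncated Chernoff coefficients

$$
c_i(\lambda)=\mathbb E_0\big[e^{\lambda\xi_i};\,|\xi_i|\le K\big]\le1,\qquad c_B(\lambda)=\prod_{i\in B}c_i(\lambda).
$$

### B.1 A reverse Chernoff bound

**Lemma B.1.** *If $N$ has at most $s$ blocks and $h\in\mathbb R$, then*

$$
\mathbb E_0\min(1,e^{h+\xi_N})\ \ge\ e^{-K\sqrt s}\min_{0\le\lambda\le1}e^{\lambda h}c_N(\lambda).
$$

*Proof.* The claim is trivial if some $c_i$ vanishes identically. Otherwise, let $\lambda$ minimize $F(\lambda)=e^{\lambda h}c_N(\lambda)$. Let $\widetilde{\mathbb E}$ denote expectation under the product law with factors $P_0^i\,e^{\lambda\xi_i}\mathbf 1[|\xi_i|\le K]/c_i(\lambda)$.

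Under this law, $V=h+\xi_N$ has mean $F'(\lambda)/F(\lambda)$ and variance at most $sK^2$. If $\lambda>0$, minimality makes the mean nonpositive, so $\widetilde{\mathbb E}V^+\le K\sqrt s$. If $\lambda<1$, the mean is nonnegative, so $\widetilde{\mathbb E}V^-\le K\sqrt s$. A change of measure and Jensen's inequality give

$$
\mathbb E_0\min(1,e^V)\ge F(\lambda)\,\widetilde{\mathbb E}\,e^{-\lambda V^+-(1-\lambda)V^-}\ge F(\lambda)e^{-K\sqrt s}.\qquad∎
$$

### B.2 Proof for Theorem 3.3 (i)

Put $w=\min(a,1)$, so that $\chi(a)=we^{-w}$. Choose $\kappa$ with $(a-b)/w<\kappa<e^{-w}$. Apply Proposition 2.4 with

$$
k=\lceil\kappa s\rceil,\qquad p=e^{-w},\qquad q=e^{-(a-w)s-2}.
$$

For large $s$ we have $1\le k\le n$ and

$$
qp^n=e^{-as+w-2}<e^{-as},\qquad qp^{n-k}\ge e^{-(a-w\kappa)s-2}>e^{-bs}.
$$

So the instances lie in $\mathcal D_s(a,b)$ when $\eta$ is small. Since $\kappa<p$, we have $\Pr[\mathrm{Bin}(n,p)\ge k]\to1$. ∎

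### B.3 Proof for Theorem 3.3 (ii)

The function $\chi$ is concave, nondecreasing and $1$-Lipschitz, and $\chi(w)\ge we^{-w}$ for all $w\ge0$. Choose $\delta$, with $1/\delta\ge5$ an integer, so small that

$$
(1-4\delta)(a-b)>\chi(a)+3\delta. \tag{2}
$$

Let $\Gamma=\{\delta,2\delta,\dots,1-\delta\}$. Below, "large $s$" depends only on $a,b,\delta$. For $\lambda\in\Gamma$, put

$$
w_i=w_i(\lambda)=-\log\sum_xP_0^i(x)^{1-\lambda}P_1^i(x)^\lambda,\qquad W_\lambda(B)=\sum_{i\in B}w_i .
$$

Call a block *heavy* if $\omega(i)<s^{-2}$, and *light* otherwise. Since $e^{-w_i}\ge\omega(i)$, light blocks satisfy $0\le w_i\le2\log s$. Let $A^\circ$ be the union of the light blocks of $A$.

**Step 1: the certificates.** Define

$$
U_{i,0}=\min\{1,(1-\lambda)e^{\lambda\xi_i}\},\qquad U_{i,1}=\min\{1,\lambda e^{-(1-\lambda)\xi_i}\}.
$$

The weighted AM–GM inequality gives $U_{i,0}+U_{i,1}\ge1$, and this also holds when $\xi_i=\pm\infty$. With $\alpha_0=1-\lambda$ and $\alpha_1=\lambda$, we have $\mathbb E_yU_{i,y}\le\alpha_ye^{-w_i}$.

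Let $T_y(A)$ consist of the $x$ that satisfy two conditions. First, $P_y^i(x_i)>P_{1-y}^i(x_i)$ for every heavy block $i$ of $A$. Second, for every $\lambda\in\Gamma$,

$$
\sum_{i\in A^\circ}w_iU_{i,y}(x_i)\le\alpha_y\sum_{i\in A^\circ}w_ie^{-w_i}+\delta s. \tag{3}
$$

Under $P_y$, a heavy block violates the first condition with probability at most $\omega(i)<s^{-2}$. The left side of (3) has variance at most $4s\log^2s$. Chebyshev's inequality and a union bound give

$$
P_y(T_y(A)^c)\le\frac1s+\frac{4\log^2s}{\delta^3s}\longrightarrow0 .
$$

By Lemma 3.2, it remains to prove disjointness for large $s$. Suppose that $x\in T_0(A)\cap T_1(A')$, and put $M=A\cap A'$. By the first condition, every block of $M$ is light.

**Step 2: the shared part is weak for every $\lambda\in\Gamma$.** For $v\ge0$ and $0<\mu\le1$ we have $\mu\log(1+v)\le\log(1+v^\mu)\le v^\mu$. Use this with $\mu=\lambda$ and $\mu=1-\lambda$. For any $B$, it gives

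$$
u(B)=\frac1{2\log2}\sum_{x_B}\Big[P_0^B\log\Big(1+\frac{P_1^B}{P_0^B}\Big)+P_1^B\log\Big(1+\frac{P_0^B}{P_1^B}\Big)\Big]\le\frac2\delta\,e^{-W_\lambda(B)} .
$$

The set $A^\circ\setminus M$ lies in $A'^c$, so $u(A^\circ\setminus M)\ge e^{-bs}$. Hence $W_\lambda(A^\circ\setminus M)\le(b+\delta)s$ for large $s$.

Put $t_\lambda=W_\lambda(M)/s$. Pad the weights of $A^\circ$ with zeros to obtain $s$ terms. Jensen's inequality for $\chi$ then gives

$$
\sum_{i\in A^\circ}w_ie^{-w_i}\le s\,\chi\big(W_\lambda(A^\circ)/s\big)\le s\,\big(\chi(t_\lambda+b)+\delta\big).
$$

The same bound holds for $A'$. Now $W_\lambda(M)\le\sum_{i\in M}w_i(U_{i,0}+U_{i,1})$. Adding (3) for $(A,0)$ and for $(A',1)$ therefore yields

$$
t_\lambda-\chi(t_\lambda+b)\le3\delta\qquad\text{for all }\lambda\in\Gamma. \tag{4}
$$

**Step 3: the shared part is strong for some $\lambda\in\Gamma$.** By Lemma 3.1 and Lemma B.1 with $h=0$, some $\lambda_0\in[0,1]$ satisfies

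$$
c_M(\lambda_0)\le e^{-(a-b)s+s^{3/4}} .
$$

As $\mu$ ranges over $[1/3,2/3]$, the number $\lambda=(1-3\delta)\lambda_0+3\delta\mu$ covers an interval of length $\delta$ inside $[\delta,1-\delta]$. Choose $\mu$ so that $\lambda\in\Gamma$. Hölder's inequality gives

$$
c_M(\lambda)\le c_M(\lambda_0)^{1-3\delta}c_M(\mu)^{3\delta}\le c_M(\lambda_0)^{1-3\delta}.
$$

Next we remove the truncation. On symbols with $|\xi_i|>K$ we have $(P_0^i)^{1-\lambda}(P_1^i)^\lambda\le e^{-\delta K}(P_0^i+P_1^i)$. So every light block satisfies

$$
c_i(\lambda)\ge e^{-w_i}-2e^{-\delta K}\ge e^{-w_i}\big(1-2s^2e^{-\delta K}\big).
$$

Since $s^3e^{-\delta K}\to0$, it follows that $c_M(\lambda)\ge\frac12e^{-W_\lambda(M)}$ for large $s$. Combining these bounds gives $t_\lambda\ge t^*:=(1-4\delta)(a-b)$ for large $s$.

The map $t\mapsto t-\chi(t+b)$ is nondecreasing, and $t^*+b\le a$. Thus (4) implies $t^*\le\chi(a)+3\delta$, which contradicts (2). ∎

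### B.4 Proof for Theorem 3.4

**Lower bound.** Suppose first that $\gamma>1/e$. For $\theta\in(0,1)$, put

$$
w=-\frac{\log(1-\theta)}\theta,\qquad p=e^{-w},\qquad\kappa=\frac{pe^{\theta w}}{\Lambda(\theta)} .
$$

The point $z=e^w$ attains the supremum defining $\Lambda$, so $\Lambda(\theta)=1-p+pe^{\theta w}$. Hence $0<\kappa<1$ and $1-\kappa=(1-p)/\Lambda(\theta)$.

The product $\kappa w$ is continuous in $\theta$. It tends to $1/e$ as $\theta\to0$. It tends to infinity as $\theta\to1$, because $\kappa\to1/2$ and $w\to\infty$. Choose $\theta$ with $\kappa w=\gamma$. The binary relative entropy, in nats, is then

$$
\mathrm{KL}(\kappa\|p)=\theta\gamma-\log\Lambda(\theta)\le\Phi(\gamma).
$$

Apply Proposition 2.4 with this $p$, with $q=1$ and with $k=\lfloor\kappa s\rfloor+1$. Since $p^k<e^{-\gamma s}$, the instances lie in $\mathcal M_s(\gamma)$ for small $\eta$. The standard estimate

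$$
\Pr[\mathrm{Bin}(n,p)=k]\ge(n+1)^{-1}e^{-n\,\mathrm{KL}(k/n\|p)}
$$

gives the lower bound, because $k/n=\kappa+O(1/s)$.

For $\gamma\le1/e$, take $p=1/e$, $q=1$ and $k=\lfloor\gamma s\rfloor+1$. If $\gamma<1/e$, then $\Pr[\mathrm{Bin}(n,p)\ge k]\to1$, so the risk tends to $1/2$. If $\gamma=1/e$, the estimate above gives $e^{-O(\log s)}$.

**Upper bound.** Call $M$ *strong* if $\omega(M)\le e^{-\gamma s}$. A candidate certifies $y$ when all of its strong subsets favor $y$:

$$
T_y(A)=\{x:\ P_y^M(x_M)>P_{1-y}^M(x_M)\text{ for every strong }M\subseteq A\}.
$$

By Lemma 3.1, $A\cap A'$ is strong, so $T_0(A)\cap T_1(A')=\varnothing$. By Lemma 3.2 and symmetry between the labels, the following lemma completes the proof.

**Lemma B.2 (Strong Subsets Rarely Mislead).** *If $A$ has at most $s$ blocks, then*

$$
P_0\big(\exists\text{ strong }M\subseteq A:\ \xi_M\ge0\big)\le e^{-s\Phi(\gamma)+O_\gamma(s^{3/4}\log s)} .
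$$

*Proof.* Let $\theta$ attain the maximum defining $\Phi(\gamma)$. For $\lambda\in[0,1]$, put

$$
Z_i(\lambda)=e^{\lambda\xi_i}\mathbf 1[|\xi_i|\le K]/c_i(\lambda),
$$

with $Z_i=0$ if $c_i$ vanishes. Then $\mathbb E_0Z_i\le1$. The definition of $\Lambda$ gives $\max(1,z)^\theta\le1+(\Lambda(\theta)-1)z$ for all $z\ge0$. Therefore

$$
\mathbb E_0\max(1,Z_i(\lambda))^\theta\le\Lambda(\theta). \tag{5}
$$

*Few blocks have extreme likelihood ratios.* Put $D=(\gamma+1)s$. Since $\mathbb E_0e^{\xi_i^+}\le2$,

$$
P_0\Big(\sum_{i\in A}\xi_i^+>D\Big)\le2^se^{-D}\le e^{-\gamma s}\le e^{-s\Phi(\gamma)} .
$$

Fix an outcome of positive probability outside this event, and a strong $M\subseteq A$ with $\xi_M\ge0$ at that outcome. Then $\sum_M\xi_i^-\le\sum_M\xi_i^+\le D$. Set

$$
B=\{i\in M:|\xi_i|>K\},\qquad N=M\setminus B,\qquad h=\lfloor\xi_B\rfloor .
$$

The set $B$ has at most $2D/K$ blocks, and $-D-1\le h\le D$. Regarding $B$ and $h$ as fixed, let $\pi=\pi(B,h)=P_0(\lfloor\xi_B\rfloor=h)$. This number is positive.

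*The other blocks give a large product.* By independence and Lemma B.1, some $\lambda\in[0,1]$ satisfies

$$
e^{-\gamma s}\ge\omega(M)\ge\pi\,\mathbb E_0\min(1,e^{h+\xi_N})\ge\pi\,e^{-K\sqrt s}e^{\lambda h}c_N(\lambda).
$$

At the fixed outcome, $\xi_N\ge-h-1$ and $|\xi_i|\le K$ on $N$. Hence

$$
\prod_{i\in N}Z_i(\lambda)=\frac{e^{\lambda\xi_N}}{c_N(\lambda)}\ge\pi\,e^{\gamma s-K\sqrt s-1}.
$$

For $i\in N$, the derivative of $\log Z_i(\lambda)$ in $\lambda$ has absolute value at most $2K$. Rounding $\lambda$ to $\{0,1/s,\dots,1\}$ thus changes the logarithm of the product by at most $2K$. For the rounded $\lambda$, the outcome satisfies

$$
\lfloor\xi_B\rfloor=h,\qquad\prod_{i\in A\setminus B}\max(1,Z_i(\lambda))\ge\pi\,e^{\gamma s-4K\sqrt s}. \tag{6}
$$

*Union bound.* The event (6) is specified by $(B,h,\lambda)$ and no longer involves $M$. Its two conditions concern disjoint sets of blocks, so they are independent. By (5) and Markov's inequality, its probability is at most

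$$
\pi\cdot\big(\pi e^{\gamma s-4K\sqrt s}\big)^{-\theta}\Lambda(\theta)^s\le e^{-s\Phi(\gamma)+4s^{3/4}},
$$

where we used $\pi^{1-\theta}\le1$. The number of triples $(B,h,\lambda)$ is at most

$$
(s+1)^{2D/K}(2D+2)(s+1)=e^{O_\gamma(s^{3/4}\log s)} .
$$

Summing over the triples proves the lemma, and with it Theorem 3.4. ∎

## C Proof for Proposition 3.5

(i) Let $X_1,X_2$ be independent uniform bits, and let $X_3=X_2$ and $Y=X_1\oplus X_2$ during training. In the first process $G_c=(X_1,X_2)$, and in the second $G_c=(X_1,X_3)$. In each, $Y$ is the parity of $G_c$, and $G_s$ copies the second bit of $G_c$. So $G_s$ is independent of $Y$.

At test time, let $G_s$ be the negation of that bit. Both processes then produce the uniform law on $\{x:x_2\ne x_3\}$, and they give opposite labels to every such graph. The two errors sum to $1$.

(ii) Let $C$ be an $\varepsilon$-erasure of $Y$. Let $S=(F,S')$, where $F$ is an independent Bernoulli$(\varepsilon)$ flag. Set $S'=*$ if $F=0$, and let $S'$ be an independent $\varepsilon$-erasure of $Y$ if $F=1$. Then $H(Y|C)=\varepsilon$ and $H(Y|S)\ge1-\varepsilon$.

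The first process outputs $(F,C,S')$. The second outputs $(F,C,S')$ if $F=0$ and $(F,S',C)$ if $F=1$. Both maps are invertible, and the training laws agree.

At test time, set $F=1$ and let $S'$ be an $\varepsilon$-erasure of $1-Y$. Averaged over the two processes, the graph is independent of $Y$. The average error is therefore $1/2$.

(iii) Let $Y$ be uniform on $\{0,1,2\}$. During training, let $X_1=\mathbf 1[Y=0]$ and $X_2=X_3=\mathbf 1[Y=1]$. Take $A=\{1,2\}$ or $A=\{1,3\}$. In each case $G_c$ determines $Y$ and $G_s$ does not.

At test time, let the spurious slot equal $\mathbf 1[Y=2]$. The graphs $(0,1,0)$ and $(0,0,1)$ each have probability $1/3$, and the two processes assign them the labels $1$ and $2$ in opposite order. The two errors sum to at least $2/3$. ∎
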